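\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Best possible martingale inequalities of type Freedman and Dzhaparidze--van Zanten for concave boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freedman's inequality controls a supermartingale $S_k=\xi_1+\dots+\xi_k$ with $\xi_i\le y$ by its quadratic characteristic. Following Dzhaparidze and van Zanten, Fan, Grama and Liu extended it to unbounded differences by means of
$G_k^y=\sum_{i\le k}\big(\E(\xi_i^2\1_{\{\xi_i\le y\}}|\F_{i-1})+\xi_i^2\1_{\{\xi_i>y\}}\big)$.
We solve the boundary crossing problem behind these inequalities. For every $y>0$ and every positive concave boundary $b$, we find the exact supremum of the probability that $S_k\ge b(G_k^y)$ for some $k$. It is the crossing probability of a compensated Poisson process whose jumps are shortened near the boundary so as to land on it. For a straight boundary, the same process minimizes the intrinsic crossing time in the increasing concave order. This gives explicit best possible forms of Freedman's line crossing inequality and of his upper bound on the Laplace transform of the crossing time. We apply the results to self-normalized maxima.
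\end{abstract}

\noindent\textbf{Keywords:} Freedman's inequality; martingales; boundary crossing; bold play; time-uniform bounds; self-normalized deviations

\noindent\textbf{AMS Subject Classification:} 60G42; 60E15; 60G40

\section{Introduction}

Tail bounds for martingales in terms of their conditional variances are a basic tool in probability and sequential statistics. Let $(\xi_i,\F_i)_{i\ge1}$ be square integrable supermartingale differences, and put $S_k=\sum_{i=1}^k\xi_i$ and $\langle S\rangle_k=\sum_{i=1}^k\E(\xi_i^2|\F_{i-1})$. When $\xi_i\le y$, Freedman's inequality \cite{F75}, due to Bennett \cite{B62} for independent summands, reads: for all $x,v>0$,
\begin{equation}\label{fre}
\P\big(S_k\ge x\text{ and }\langle S\rangle_k\le v^2\text{ for some }k\big)\le
\Big(\frac{v^2}{xy+v^2}\Big)^{\frac xy+\frac{v^2}{y^2}}e^{\frac xy}.
\end{equation}
Dzhaparidze and van Zanten \cite{DZ} dropped the bound on the differences of a martingale by using $H_k^y=\langle S\rangle_k+\sum_{i\le k}\xi_i^2\1_{\{|\xi_i|>y\}}$ in place of $\langle S\rangle_k$. Fan, Grama and Liu \cite{FGL} showed that one may use the smaller quantity
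\begin{equation}\label{G}
G_k^y=\sum_{i=1}^k\Big(\E(\xi_i^2\1_{\{\xi_i\le y\}}|\F_{i-1})+\xi_i^2\1_{\{\xi_i>y\}}\Big).
\end{equation}

The exponential supermartingale in their proof yields more (see Howard et al.\ \cite{H20} for this point of view): for all $x,\theta>0$,
\begin{equation}\label{line}
\P\big(S_k\ge x+\theta G_k^y\text{ for some }k\big)\le e^{-\lambda x},
\end{equation}
where $\lambda>0$ solves $e^{\lambda y}-1-\lambda y=\theta\lambda y^2$. The three inequalities above follow by choosing the best line through the point $(v^2,x)$. When the variance is not known in advance, one replaces the line by a concave curve $b$, for instance of iterated logarithm type. The usual methods then mix exponential supermartingales (Robbins and Siegmund \cite{RS}) or add up the bounds \eqref{line} over many lines (see \cite{H21}). They give upper bounds but leave the underlying question open. \emph{How large can the probability of crossing a given concave boundary actually be?} To our knowledge, the answer was not known even for a straight line and martingales with $|\xi_i|\le1$.

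We answer this question. Consider the continuous-time martingale $X$ which, when it is at distance $d$ below the boundary, jumps upwards by $h=\min\{d,y\}$ at rate $h^{-2}$ and otherwise drifts downwards. Borrowing a term from Dubins and Savage \cite{DS}, we call it \emph{bold play}. Theorem \ref{th1} gives, for every positive concave $b$,
\begin{equation}\label{intro}
\sup\,\P\big(S_k\ge b(G_k^y)\text{ for some }k\big)=\P\big(X_t=b(t)\text{ for some }t\big).
\end{equation}
The supremum is the same over all square integrable supermartingales as over martingales with $|\xi_i|\le y$. Hence \eqref{intro} is best possible in each of the settings of \cite{F75}, \cite{DZ} and \cite{FGL}. No smoothness of $b$ is required, and the crossing probability need not be small.

Freedman \cite{F75} also bounded the Laplace transform of the conditional variance spent in reaching a fixed level. Theorem \ref{th2} gives the best upper bound for this transform, and for every other convex decreasing function of that variance. Theorem \ref{th3} contains explicit formulas.

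Let us mention the closest earlier work. Dubins and Savage \cite{DS65} found the sharp bound $(1+\theta x)^{-1}$ for crossing $x+\theta\langle S\rangle_k$ when the differences are unrestricted. Extremal martingales are known when the number of steps is prescribed instead of the variance; see Hayes \cite{Ha} and Dzindzalieta \cite{Dz}. Bentkus \cite{Be} obtained bounds that are optimal up to a constant factor at a fixed horizon. Koolen, P\'erez-Ortiz and Lardy \cite{KPL} treated supermartingales with a moving lower bound, and their extremal process also jumps onto the boundary. Storopoli \cite{St} recently found exact tail bounds for adapted sums of $[0,1]$-valued variables in terms of their conditional means. Bold play solves the structure equation $d[X]_t=dt+h_t\,dX_t$ in the sense of \'Emery \cite{Em}. Near a horizontal boundary it moves like Az\'ema's martingale.

Our proof uses the verification principle of \cite{DS}. As in \cite{St}, one step is controlled by a tangent inequality combined with convexity in the predictable variable. The difficulty is to establish these two properties. The second derivative of the value function jumps at distance $y$ from the boundary and is not monotone, so the comparison arguments of \cite{B62,Be} do not apply. The main new ingredient is the gradient estimate in Lemma \ref{key}.

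Section \ref{s2} contains the main results, and Section \ref{s3} applies them to self-normalized deviations. The main results are proved in Sections \ref{s4}--\ref{s6}.

\section{Main results}\label{s2}

Throughout, $(\xi_i,\F_i)_{i\ge1}$ is an adapted sequence with $\E\xi_i^2<\infty$ and $\E(\xi_i|\F_{i-1})\le0$, and $S_0=G_0^y=0$. Finite sequences are extended by zeros. Denote by $\mathcal M_y$ the class of finite martingale difference sequences with $|\xi_i|\le y$. On this class $G_k^y=H_k^y=\langle S\rangle_k$.

Let $\mathcal B$ be the set of continuous concave functions $b:[0,\infty)\to(0,\infty)$. Such functions are nondecreasing. For $b\in\mathcal B$ write
\[
T_b=\min\{k\ge1:S_k\ge b(G_k^y)\},\qquad \Gamma_b=G^y_{T_b},
\]
with $T_b=\Gamma_b=\infty$ if there is no such $k$. We call $\Gamma_b$ the intrinsic crossing time.

Bold play is defined through its distance $D$ from the boundary. Let $0<y<\infty$ and $h(x)=x\wedge y$. The process $D$ starts at $b(0)$ and moves between its jumps according to
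\begin{equation}\label{flow}
dD_t=db(t)+\frac{dt}{h(D_t)}.
\end{equation}
It jumps from $x$ to $x-h(x)$ at rate $h(x)^{-2}$, and it is stopped at
\[
\tau_b=\inf\{t:D_t=0\}.
\]
Jumps that do not end at $0$ occur at rate at most $y^{-2}$, so there is no explosion. The process $X_t=b(t\wedge\tau_b)-D_t$ is a martingale with $X_0=0$ and $\langle X\rangle_t=t\wedge\tau_b$.

\begin{theorem}\label{th1}
Let $0<y<\infty$ and $b\in\mathcal B$. Then
\begin{equation}\label{main}
\P\big(S_k\ge b(G_k^y)\text{ for some }k\big)\le B_*(b,y):=\P(\tau_b<\infty),
\end{equation}
and, for all $R>0$,
\begin{equation}\label{height}
\E\,b(\Gamma_b\wedge R)\ge\E\,b(\tau_b\wedge R).
\end{equation}
Both bounds are best possible for every $b$, $y$ and $R$, even within the class $\mathcal M_y$.
\end{theorem}

Since $G_k^y\le H_k^y$, inequality \eqref{main} also holds with $H_k^y$ and remains best possible. Thus a concave function $b$ is a valid time-uniform bound at level $\alpha$, for either normalization, if and only if $B_*(b,y)\le\alpha$.

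Let $N$ be a standard Poisson process and $\Pi^y_t=yN_{t/y^2}-t/y$. One can construct $X$ so that it coincides with $\Pi^y$ up to and including the first time at which $D_t<y$. Then
\begin{equation}\label{poi}
\tau_b\ge\inf\{t:\Pi^y_t>b(t)-y\}.
\end{equation}
So $B_*(b,y)$ is at most the probability that $\Pi^y$ crosses $b-y$.

For straight boundaries, including horizontal ones, the crossing times themselves are ordered.

\begin{theorem}\label{th2}
Let $0<y<\infty$ and $b(t)=x+\theta t$, where $x>0$ and $\theta\ge0$. Let $\phi$ be continuous, convex and nonincreasing on $[0,\infty)$, with $\phi(\infty):=\lim_{t\to\infty}\phi(t)=0$. Then
\begin{equation}\label{order}
\E\phi(\Gamma_b)\le\E\phi(\tau_b),
\end{equation}
and this bound is best possible, even within $\mathcal M_y$.
\end{theorem}

Convexity cannot be dropped. Take $b\equiv x$ and $\phi=\1_{[0,v^2]}$ with $x^2+2v^2\le y^2$. Bold play gives $1-x/\sqrt{x^2+2v^2}$. A single centered step with values $x$ and $-v^2/x$ gives the larger number $v^2/(x^2+v^2)$. In particular, we do not determine the exact supremum of the probability in \eqref{fre}, which corresponds to a boundary that is not concave.

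We now evaluate the bounds for straight lines. By scaling it is enough to take $y=1$.

\begin{theorem}\label{th3}
Let $y=1$.

\emph{(i)} For $b(t)=x+\theta t$ with $\theta>0$, we have $B_*(b,1)=U(x)$, where $U$ is the continuous function determined by
\begin{align}
U(x)&=1-\frac{\theta^3}{\theta^2-\theta+\log(1+\theta)}\cdot\frac{x}{1+\theta x},&&0\le x\le1,\label{U1}\\
U(x)&=\frac1{1+\theta}\int_{x-1}^xU(r)\,dr,&&x\ge1.\label{U2}
\end{align}

\emph{(ii)} Let $\gamma>0$, and let $\mu>0$ solve $e^{-\mu}-1+\mu=\gamma$. For $b\equiv x$, we have $\E e^{-\gamma\tau_b}=L(x)$, where $L$ is the continuous function determined by
\begin{align}
L(x)&=1-xe^{\gamma x^2/2}\Big(C-\gamma\int_0^xe^{-\gamma r^2/2}\,dr\Big),&&0\le x\le1,\label{L1}\\
L(x)&=\int_0^1e^{-\mu r}L(x-1+r)\,dr,&&x\ge1,\label{L2}
\end{align}
and $C$ is the unique constant for which the two formulas agree at $x=1$.
\end{theorem}

Part (ii) is the best possible form of Freedman's bound $\E e^{-\gamma\Gamma_b}\le e^{-\lambda x}$, where $\gamma=e^\lambda-1-\lambda$. To compare part (i) with \eqref{line}, take $x=1$. For $\theta=1$ the exact value is $0.279$ and \eqref{line} gives $0.285$. For $\theta=10$ the two numbers are $0.0161$ and $0.0237$. As $\theta\to\infty$,
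\[
U(1)\sim\frac{\log\theta}{\theta^2},\qquad e^{-\lambda}\sim\frac1{\theta\log\theta}.
\]
So the exponential bound can be off by an arbitrarily large factor, even for a straight line.

\section{Application to self-normalized deviations}\label{s3}

Theorem \ref{th1} controls the maximum of a supermartingale normalized by any concave function of $G_k^y$. The limits $y\to0$ and $y\to\infty$ cover Delyon's normalization \cite{De}, which is \eqref{G} with $y=0$, and the quadratic characteristic $G_k^\infty:=\langle S\rangle_k$.

\begin{theorem}\label{th4}
Let $b\in\mathcal B$, and let $W$ be a standard Brownian motion. Then, for all $x,y>0$,
\begin{align}
\P\Big(\sup_k\frac{S_k-y}{b(G_k^y)}>x\Big)&\le\P\Big(\sup_t\frac{\Pi^y_t}{b(t)}>x\Big),\label{sn1}\\
\P\Big(\sup_k\frac{S_k}{b(G_k^0)}>x\Big)&\le\P\Big(\sup_t\frac{W_t}{b(t)}>x\Big),\label{sn2}\\
\P\Big(\sup_k\frac{S_k}{b(\langle S\rangle_k)}>x\Big)&\le1-\exp\Big\{-\int_0^\infty\frac{dt}{\delta(t)^2}\Big\},\label{sn3}
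\end{align}
where $\delta>0$ solves $\delta(t)=xb(t)+\int_0^tdr/\delta(r)$.
\end{theorem}

\noindent\emph{Proof of Theorem \ref{th4}.}
Replacing $b$ by $xb$, we may take $x=1$. Inequality \eqref{sn1} follows from \eqref{main} and \eqref{poi}, applied to $b+y$. If $b$ is bounded, the right-hand sides of \eqref{sn2} and \eqref{sn3} equal $1$; for the latter, note that $\delta(t)\le b(t)+\sqrt{2t}$. So let $b$ be unbounded. We show the dependence on $y$ by a superscript, and take limits in $y$ along sequences.

Fix $R>0$ and $0<\varepsilon<b(0)/2$. Since $G_k^y\le G_k^0+ky^2$, we have $\limsup_{y\to0}\Gamma^y_{b-\varepsilon}\le\Gamma^0_b$. Put $\sigma_b=\inf\{t:W_t\ge b(t)\}$. By \eqref{poi} and the weak convergence of $\Pi^y$ to $W$,
\[
\liminf_{y\to0}\P(\tau^y_{b-\varepsilon}>t)\ge\P(\sigma_{b-2\varepsilon}>t),\qquad t\ge0.
\]
Hence \eqref{height} for $b-\varepsilon$ and Fatou's lemma give $\E b(\Gamma^0_b\wedge R)\ge\E b(\sigma_{b-2\varepsilon}\wedge R)$. Let $\varepsilon\downarrow0$, divide by $b(R)$, and let $R\to\infty$. We get $\P(\Gamma_b^0=\infty)\ge\P(\sigma_b=\infty)$. Applying this to $x'b$ with $x'\downarrow1$ proves \eqref{sn2}.

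Next, let $\sigma$ satisfy $\P(\sigma>t)=\exp\{-\int_0^t\delta(r)^{-2}dr\}$. For $y\ge\delta(R)$, the variables $\tau_b^y\wedge R$ and $\sigma\wedge R$ have the same law. Also $G_k^y\le\langle S\rangle_k$ once $y\ge\max_{i\le k}\xi_i$, so $\limsup_{y\to\infty}\Gamma_b^y\le\Gamma_b^\infty$. Thus $\E b(\Gamma_b^\infty\wedge R)\ge\E b(\sigma\wedge R)$, and \eqref{sn3} follows in the same way.\hfill\qed

\medskip
For affine $b$, inequality \eqref{sn3} is that of Dubins and Savage \cite{DS65}, and \eqref{sn2} gives Delyon's inequality.

\section{Proof of Theorem \ref{th1}}\label{s4}

Replacing $\xi_i$ by $\xi_i/y$ and $b(t)$ by $b(y^2t)/y$, we assume from now on that $y=1$. The first two lemmas show that bold play can be approximated within $\mathcal M_1$.

\begin{lemma}\label{cont}
If $b_j,b\in\mathcal B$ and $b_j\to b$ uniformly on $[0,R]$, then $\tau_{b_j}\wedge R\to\tau_b\wedge R$ in distribution.
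\end{lemma}

\noindent\emph{Proof.}
We may take all the boundaries constant after $R$. Build all the processes from one sequence of independent standard exponential variables. The $i$th jump occurs when the integral of $h(D_t)^{-2}$ since the previous jump reaches the $i$th variable.

The solution of \eqref{flow} depends continuously on the boundary, the starting time and the positive starting point. The jump rate is continuous and at least $1$. Hence the time of the next jump and the position just before it depend continuously on the same data. Since $D$ is strictly increasing between jumps, the limit process almost surely never jumps from the point $1$. So each of its jumps is terminal if and only if the corresponding jump for $b_j$ is terminal for all large $j$. Induction over the jumps gives almost sure convergence.\hfill\qed

\begin{lemma}\label{sharp}
Let $b\in\mathcal B$, and let $\phi$ be continuous, nonincreasing and zero on $[R,\infty]$. Then $\sup_{\mathcal M_1}\E\phi(\Gamma_b)\ge\E\phi(\tau_b)$.
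\end{lemma}

\noindent\emph{Proof.}
Let $X$ be bold play for $b+\varepsilon$, and write $\tau=\tau_{b+\varepsilon}$. Take $0<\delta\le1/2$. Put $t_0=0$, and let $t_k$ be the minimum of $t_{k-1}+\delta$, $\tau\wedge R$ and the first jump time after $t_{k-1}$. Then $t_k=\tau\wedge R$ for all large $k$. The variables $\xi_k=X_{t_k}-X_{t_{k-1}}$ are martingale differences with $\xi_k\le1$. The downward drift $A$ accumulated since $t_{k-1}$ satisfies $A'\le1/(A\wedge1)$, because $D\ge A$. Therefore $\xi_k\ge-\sqrt{2\delta}\ge-1$.

Since $\E(\xi_k^2|\F_{k-1})=\E(t_k-t_{k-1}|\F_{k-1})$, the sequence $\langle S\rangle_k-t_k$ is a martingale with second moment at most $\delta R$. Choose $0<\eta\le\varepsilon$ with $b(\eta)-b(0)\le\varepsilon$. By Doob's inequality, $\sup_k|\langle S\rangle_k-t_k|\le\eta$ outside an event of probability at most $\delta R/\eta^2$. If this holds and $\tau\le R$, then for large $k$
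\[
S_k=b(\tau)+\varepsilon\ge b(\tau+\eta)\ge b(\langle S\rangle_k),
\]
so $\Gamma_b\le\tau+\varepsilon$. Truncate the sequence after $n$ steps, let $n\to\infty$, and then let $\delta\to0$. This gives $\sup_{\mathcal M_1}\E\phi(\Gamma_b)\ge\E\phi(\tau_{b+\varepsilon}+\varepsilon)$. Now let $\varepsilon\to0$ and use Lemma \ref{cont}.\hfill\qed

\medskip
In the remaining lemmas, $b\in\mathcal B$ is of class $C^\infty$ on $[0,\infty)$ and constant on $[R,\infty)$. The variable $x$ denotes the distance from the boundary. Write
\[
\theta=b'(t),\qquad h=x\wedge1,\qquad c=\theta+\frac1h,\qquad\chi=\1_{\{x<1\}}.
\]
Then $\theta\ge0$ and $\theta'\le0$. For a function $u(x,t)$ on $\{x>0\}$ define
\[
\LL u=u_t+cu_x-\frac u{h^2}+u(x-1,t)\1_{\{x>1\}}.
\]
This is the space-time generator of $D$ killed at $\tau_b$.

\begin{lemma}\label{exist}
There is a function $w$ on $[0,\infty)^2$ with $\LL w=0$ for $x>0$, $w(0,t)=0$, and $w(x,t)=x$ for $t\ge R$, which has the following properties.

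\emph{(a)} The function $w-x$ is $C^\infty$ on each closed strip $[j,j+1]\times[0,\infty)$, $j=0,1,\dots$. It is bounded, and each of its derivatives is bounded uniformly in $j$.

\emph{(b)} For all $l\ge0$, the functions $\partial_t^lw$ and $\partial_t^lw_x$ are continuous. The function $w_{xx}$ is continuous on $\{x>1\}$.

\emph{(c)} $w(b(0),0)=\E\,b(\tau_b\wedge R)$.
\end{lemma}

\noindent\emph{Proof.}
For $x\le1$ and $\rho=w/x$, the equation reads $x\rho_t+(1+\theta x)\rho_x+\theta\rho=0$, which has no singularity at $x=0$. Let $\kappa'(r)=r/(1+r\theta(\kappa(r)))$ with $\kappa(x)=t$. Integration along this curve gives
\begin{equation}\label{in}
w(x,t)=x\,w(1,\kappa(1))\exp\Big\{\int_x^1\frac{\theta(\kappa(r))}{1+r\theta(\kappa(r))}\,dr\Big\},\qquad0\le x\le1.
\end{equation}
The function $\bar w=w-x$ must satisfy $\LL\bar w=-\theta$. Let $\eta'(r)=1/(1+\theta(\eta(r)))$ with $\eta(0)=t$. For $x\ge1$ the equation becomes
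\begin{equation}\label{out}
\bar w(x,t)=\int_0^\infty e^{t-\eta(r)}\big[\theta(\eta(r))+\bar w(x+r-1,\eta(r))\big]\eta'(r)\,dr,
\end{equation}
where the integrand vanishes once $\eta(r)\ge R$.

Inserting \eqref{in} into \eqref{out} yields an equation $\bar w=u_0+K\bar w$ on $\{x\ge1\}$, with $K$ linear. Consider functions $u$ that vanish for $t\ge R$ and have bounded continuous $t$-derivatives of all orders $\geq 0$; the function $u_0$ is one of them. Let $\|u\|_{l,t}$ be the supremum of $|\partial_t^iu|$, $i\le l$, over $[1,\infty)\times[t,\infty)$. The curves $\kappa$ and $\eta$ depend smoothly on their initial data and run forward in time. Hence
\[
\|Ku\|_{l,t}\le C_l\int_t^R\|u\|_{l,r}\,dr,\qquad t\le R.
\]
So $\bar w=\sum_{i\ge0}K^iu_0$ converges uniformly together with all its $t$-derivatives.

Formula \eqref{in} now shows that $w$ is smooth on the first strip. On $\{x\ge1\}$ it has continuous derivatives in $t$ and along the curves $(x+r,\eta(r))$. So it is $C^1$ there, and
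\begin{equation}\label{wx}
(1+\theta)\bar w_x=\bar w-\bar w(x-1,t)-\bar w_t-\theta.
\end{equation}
Differentiating \eqref{wx} repeatedly gives (a). The equation $\LL w=0$ gives the same value of $w_x$ on both sides of $x=1$, because $w(0,t)=0$. Together with \eqref{wx}, this gives (b). Finally, $\bar w(D_t,t)+b(t)$, stopped at $\tau_b\wedge R$, is a bounded martingale with terminal value $b(\tau_b\wedge R)$. This gives (c).\hfill\qed

\medskip
Differential relations below are understood off the lines $x\in\mathbb N$. By the \emph{characteristic} from $(x,t)$ we mean the curve $(x_r,r)$, $r\ge t$, with $x_t=x$ and $\dot x_r=c(x_r,r)$. It meets each of these lines at most once. We write $u^-=\max\{-u,0\}$.

\begin{lemma}\label{max}
Let $u$ be bounded and continuous on $\{x>0\}$, of class $C^1$ off the lines $x\in\mathbb N$, and zero for $t\ge R$. Suppose that $\LL u+\nu u\le0$, where $\nu$ is measurable and locally bounded, and $\nu-h^{-2}$ is bounded above. Then $u\ge0$.
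\end{lemma}

\noindent\emph{Proof.}
Integration along the characteristic gives, for $t\le R$,
\[
u(x,t)\ge\int_t^R\exp\Big\{\int_t^r(\nu-h^{-2})(x_s,s)\,ds\Big\}\,u(x_r-1,r)\1_{\{x_r>1\}}\,dr.
\]
So $M(t)=\sup\{u^-(x,r):x>0,\ r\ge t\}$ satisfies $M(t)\le C\int_t^RM(r)\,dr$. By Gronwall's lemma, $M=0$.\hfill\qed

\medskip
Put
\[
p=w_x,\qquad q=-w_t,\qquad f=w_t+\theta w_x=\theta p-q,\qquad m=p+2xf.
\]
The equation $\LL w=0$ can be written as
\begin{equation}\label{touch}
w(x-h,t)=w-hp-h^2f.
\end{equation}
In particular, $m=2w/x-p$ for $x<1$. Differentiating $\LL w=0$ in $x$ and in $t$, and combining the results, we obtain
\begin{equation}\label{first}
\LL p=-\frac{\chi m}{x^2},\qquad\LL q=\theta'p,\qquad\LL f=-\frac{\chi\theta m}{x^2}.
\end{equation}

\begin{lemma}\label{signs}
We have $w\ge x$, $p\ge1$, $f\ge0$ and $0\le q\le\theta p$.
\end{lemma}

\noindent\emph{Proof.}
We apply Lemma \ref{max} four times. First, $\LL(w-x)=-\theta\le0$, so $w\ge x$. Since $\LL1=-\chi/x^2$,
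\[
\LL(p-1)-\frac{\chi}{x^2}(p-1)=-\frac{2\chi(w-x)}{x^3}\le0,
\]
so $p\ge1$. Then $\LL q=\theta'p\le0$, so $q\ge0$. Finally,
\[
\LL f+\frac{2\chi\theta}xf=-\frac{\chi\theta p}{x^2}\le0
\qquad\text{and}\qquad\frac{2\theta}x-\frac1{x^2}\le\theta(0)^2.
\]
So $f\ge0$, that is, $q\le\theta p$.\hfill\qed

\begin{lemma}\label{key}
We have $q_x\le cq$.
\end{lemma}

\noindent\emph{Proof.}
Set
\[
\ell=\LL q-q_t=\theta'p-q_t,\qquad\alpha=\theta^2+2\theta,\qquad u=\alpha q-\ell.
\]
By Lemma \ref{exist}, $u$ is bounded and continuous, also across $x=1$, and it vanishes for $t\ge R$. Since $q\ge0$, we have $\ell\ge cq_x-q/h^2$. Also $\alpha+h^{-2}\le c^2$. Therefore
\begin{equation}\label{grad}
q_x\le cq-\frac uc,
\end{equation}
and it suffices to prove that $u\ge0$.

Differentiate $\LL q=\theta'p$ in $t$ and use $p_t=-q_x$. This gives $\LL q_t=\theta''p-2\theta'q_x$. By \eqref{first}, it follows that $\LL\ell=\theta'(2q_x-\chi m/x^2)$. Hence $\LL u=\theta'I$, where
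\[
I=2(1+\theta)q+\alpha p-2q_x+\frac{\chi m}{x^2}
\ \ge\ \frac{2u}c+\alpha p+\chi\Big(2q-\frac{2q}x+\frac m{x^2}\Big)
\]
by \eqref{grad}. For $x<1$, the bounds $0\le q\le\theta p$ and $m\ge p$ give
\[
\alpha p+2q-\frac{2q}x+\frac m{x^2}\ge p\Big(\theta-\frac1x\Big)^2\ge0.
\]
Thus $I\ge2u/c$ everywhere. As $\theta'\le0$, we get $\LL u-(2\theta'/c)u\le0$, and Lemma \ref{max} gives $u\ge0$.\hfill\qed

\begin{lemma}\label{second}
The functions
\[
z=-(f_t+\theta f_x),\qquad a=-f_x,\qquad g=w_{xx}+2f
\]
are nonnegative for $x\ne1$.
\end{lemma}

\noindent\emph{Proof.}
Differentiating $q=\theta p-f$ in $x$ gives
\begin{equation}\label{ag}
a+\theta g=q_x+2\theta f.
\end{equation}
For $x<1$, the $x$-derivative of \eqref{touch} and the last equation in \eqref{first} give
\begin{equation}\label{layer}
g=xa,\qquad x^2z+xa=q+2\theta xf.
\end{equation}
By \eqref{ag} and Lemma \ref{key}, for $x<1$,
\[
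xa=\frac{x(q_x+2\theta f)}{1+\theta x}\le q+2\theta xf.
\]
Hence $z\ge0$ for $x<1$.

On $\{x>1\}$ the operators $\partial_x$ and $\partial_t+\theta\partial_x$ commute with $\LL$. So each $u\in\{z,a,g\}$ satisfies $\LL u=0$ there. These functions are bounded, continuous on $\{x>1\}$, and zero for $t\ge R$. Consequently
\begin{equation}\label{mean}
u(x,t)=\int_t^Re^{t-r}u(x_r-1,r)\,dr,\qquad x>1,\quad t\le R.
\end{equation}
As in Lemma \ref{max}, Gronwall's lemma now gives $z\ge0$ for $x>1$.

To treat $a$ and $g$, let $M(t)$ be the supremum of $\max\{a^-,g^-\}$ over $x\ne1$ and times at least $t$. By \eqref{mean}, both $a$ and $g$ are at least $-\int_t^RM(r)\,dr$ for $x>1$. The right-hand side of \eqref{ag} is continuous across $x=1$, so
\[
(1+\theta)\,a(1-,t)=a(1+,t)+\theta g(1+,t).
\]
Hence the same lower bound holds for $a(1-,t)$.

Now differentiate the second identity in \eqref{layer} in $x$. Using $z_x=a_t+\theta a_x$ and \eqref{ag}, we find
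\[
a_t+ca_x+\frac\theta xa=-\frac{2z}x\le0,\qquad x<1.
\]
Follow the characteristic from a point $(x,t)$ with $x<1$ up to the time $t'$ at which it reaches $1$. Since $1/x_r\le\dot x_r$, we have $0\le\int_t^{t'}\theta(r)x_r^{-1}dr\le\theta(0)$. Therefore
\[
a^-(x,t)\le e^{\theta(0)}a^-(1-,t').
\]
As $g=xa$ for $x<1$, we conclude that $M(t)\le e^{\theta(0)}\int_t^RM(r)\,dr$. So $M=0$.\hfill\qed

\medskip
For fixed $t$, consider the parabola
\[
Q_x(\zeta)=w(x,t)+(\zeta-x)p(x,t)-(\zeta-x)^2f(x,t),\qquad\zeta\in\mathbb R.
\]
It is tangent to $w$ at $x$, and by \eqref{touch} it meets $w$ at $x-h$.

\begin{lemma}\label{par}
For all $x>0$ and $\zeta\ge x-h$, we have $w(\zeta,t)\ge Q_x(\zeta)$.
\end{lemma}

\noindent\emph{Proof.}
The function $x\mapsto Q_x(\zeta)$ is continuous, and
\[
\partial_xQ_x(\zeta)=(\zeta-x)g+(\zeta-x)^2a.
\]
By Lemma \ref{second} this is nonnegative for $x\le\zeta$. So $Q_x(\zeta)\le Q_\zeta(\zeta)=w(\zeta,t)$ in that case. By \eqref{layer},
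\begin{equation}\label{dQ}
\partial_xQ_x(\zeta)=\zeta(\zeta-x)a,\qquad x<1.
\end{equation}
This gives the same conclusion for $0\le\zeta\le x\le1$.

In view of \eqref{touch}, it remains to treat $x>1$ and $\zeta=x-j$ with $0<j<1$. Fix $j$ and put
\[
\Delta(x,t)=w(x-j,t)-w+jp+j^2f,\qquad x\ge j.
\]
This function is bounded, continuous and zero for $t\ge R$. We have just shown that it is nonnegative for $x\le1$. Let $\mathcal T=\partial_t+(1+\theta)\partial_x-1$. For $u\in\{w,p,f\}$ and $x>1$, we have $\mathcal Tu(x,t)=-u(x-1,t)$. Moreover, at every $x>0$,
\[
\mathcal Tw=f+p-w=-Q_x(x-1).
\]
Therefore, for $x>1$ and $\zeta'=x-j-1$,
\[
\mathcal T\Delta(x,t)=Q_{x-1}(\zeta')-Q_{x-j}(\zeta').
\]
If $\zeta'\ge0$, then $Q_{x-j}(\zeta')=w(\zeta',t)$ by \eqref{touch}, and the right-hand side equals $-\Delta(x-1,t)$. If $\zeta'<0$, then $[x-1,x-j]\subset(0,1)$, and the right-hand side is nonpositive by \eqref{dQ}. Hence
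\[
\Delta(x,t)\ge\int_t^Re^{t-r}\Delta(x_r-1,r)\1_{\{x_r\ge1+j\}}\,dr,\qquad x>1,\quad t\le R.
\]
Gronwall's lemma gives $\Delta\ge0$.\hfill\qed

\medskip
We return to the original coordinates. Define the continuous function
\[
V(s,t)=\begin{cases}s+w(b(t)-s,t),&s<b(t),\\ b(t),&s\ge b(t).\end{cases}
\]
On $\{s\le b(t)\}$ it is $C^1$ and piecewise smooth. With the right-hand sides evaluated at $x=b(t)-s$,
\begin{equation}\label{V}
\begin{gathered}
V_s=1-p\le0,\qquad V_t=f\ge0,\\
V_{tt}=-z\le0,\qquad V_{st}=a\ge0,\qquad V_{ss}+2V_t=g\ge0.
\end{gathered}
\end{equation}
On the curve $x=1$, the second line holds for the one-sided derivatives from either side. It follows that $V(s,\cdot)$ is concave on the half-line $\{t:s<b(t)\}$. Also $b(0)\le V\le b(R)$, because $w\ge x$, $V_t\ge0$, and $V=b(R)$ for $t\ge R$.

\begin{lemma}\label{step}
For all $s<b(t)$ and $\xi\in\mathbb R$,
\[
V\big(s+\xi,\,t+\xi^2\1_{\{\xi>1\}}\big)\ge V(s,t)+\xi V_s(s,t)-\xi^2\1_{\{\xi\le1\}}V_t(s,t).
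\]
\end{lemma}

\noindent\emph{Proof.}
Let $x=b(t)-s$. For $\xi\le x\wedge1$, this is Lemma \ref{par} with $\zeta=x-\xi$. For $x\le\xi\le1$, the left-hand side is constant in $\xi$ and the right-hand side is nonincreasing, so the inequality persists.

Let $\xi>1$, and suppose first that $s+\xi\le b(t+\xi^2)$. Consider the curve
\[
P(r)=(s+\xi-r,\ t+\xi^2-r^2),\qquad0\le r\le\xi.
\]
Its distance $b(t+\xi^2-r^2)-s-\xi+r$ from the boundary is concave in $r$, nonnegative at $r=0$ and positive at $r=\xi$. So the curve stays below the boundary. By \eqref{V}, the Lipschitz function $J(r)=V(P(r))+rV_s(P(r))$ satisfies
\[
J'(r)=-r(V_{ss}+2V_t)-2r^2V_{st}\le0
\]
almost everywhere. The inequality $J(0)\ge J(\xi)$ is the claim.

If $s+\xi>b(t+\xi^2)$, choose $\xi_0\in(0,\xi)$ with $s+\xi_0=b(t+\xi_0^2)$. The preceding argument did not use $\xi>1$, so it applies to $\xi_0$. Therefore
\[
V(s+\xi,t+\xi^2)\ge b(t+\xi_0^2)\ge V(s,t)+\xi_0V_s(s,t)\ge V(s,t)+\xi V_s(s,t).
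\]
This proves the lemma.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th1}.}
First let $b$ be smooth and constant on $[R,\infty)$. On the event $\{T_b\ge i\}$ put
\[
s=S_{i-1},\qquad t=G^1_{i-1},\qquad\sigma^2=\E(\xi_i^2\1_{\{\xi_i\le1\}}|\F_{i-1}).
\]
Then $s<b(t)\le b(t+\sigma^2)$. Apply Lemma \ref{step} at the point $(s,t+\sigma^2)$ and take conditional expectations. Since $V_s\le0$ and $\E(\xi_i|\F_{i-1})\le0$, we get
\[
\E\big(V(S_i,G_i^1)\,|\,\F_{i-1}\big)\ge V(s,t+\sigma^2)-\sigma^2V_t(s,t+\sigma^2)\ge V(s,t).
\]
The last step uses the concavity of $V(s,\cdot)$. Thus $V(S_k,G_k^1)$, stopped at $T_b$, is a bounded submartingale. By Lemma \ref{exist}(c),
\[
\E\,b(\tau_b\wedge R)=V(0,0)\le\E\big(b(\Gamma_b)\1_{\{T_b\le k\}}\big)+b(R)\,\P(T_b>k).
\]
Letting $k\to\infty$ proves \eqref{height} in this case.

For general $b\in\mathcal B$, let $\omega_j$ be a smooth probability density with compact support in $(0,1/j)$, and put
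\[
b_j(t)=\int b\big((t+r)\wedge R\big)\,\omega_j(r)\,dr-\big(b(1/j)-b(0)\big).
\]
For large $j$, the function $b_j$ belongs to $\mathcal B$, is smooth, and is constant on $[R,\infty)$. Moreover $b_j\le b$, and $b_j\to b$ uniformly on $[0,R]$. Hence $\Gamma_{b_j}\le\Gamma_b$, and by Lemma \ref{cont},
\[
\E\,b(\Gamma_b\wedge R)\ge\E\,b_j(\Gamma_{b_j}\wedge R)\ge\E\,b_j(\tau_{b_j}\wedge R)\longrightarrow\E\,b(\tau_b\wedge R).
\]
This proves \eqref{height}.

If $b$ is unbounded, divide \eqref{height} by $b(R)$ and let $R\to\infty$. We obtain $\P(\Gamma_b=\infty)\ge\P(\tau_b=\infty)$, which is \eqref{main}. If $b$ is bounded, the martingale $X$ is bounded above and so converges. Its jumps are bounded, so $\tau_b=\langle X\rangle_\infty<\infty$ almost surely, and \eqref{main} is trivial.

The optimality of \eqref{height} is Lemma \ref{sharp} with $\phi(t)=b(R)-b(t\wedge R)$. The optimality of \eqref{main} follows from the same lemma with $\phi(t)=(1-t/R)^+$ and $R\to\infty$.\hfill\qed

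\section{Proof of Theorem \ref{th2}}\label{s5}

The function $\phi$ is a mixture of the functions $(R-t)^+$, $R>0$, with respect to a nonnegative measure. So it suffices to prove that
\begin{equation}\label{trunc}
\E(\Gamma_b\wedge R)\ge\E(\tau_b\wedge R),\qquad R>0.
\end{equation}
For $\theta>0$ this is \eqref{height}. For $\theta=0$, take $0<\varepsilon<x$ and
\[
b_\varepsilon(t)=x-\varepsilon+\varepsilon\,(t\wedge R)/R\le x.
\]
Applying \eqref{height} to $b_\varepsilon$ gives
\[
\E(\Gamma_b\wedge R)\ge\E(\Gamma_{b_\varepsilon}\wedge R)\ge\E(\tau_{b_\varepsilon}\wedge R).
\]
Let $\varepsilon\to0$ and use Lemma \ref{cont} to obtain \eqref{trunc}. Optimality follows from Lemma \ref{sharp}, applied to $(\phi-\varepsilon)^+$ with $\varepsilon\downarrow0$.\hfill\qed

\section{Proof of Theorem \ref{th3}}\label{s6}

Since
\[
\int_0^1\frac{x\,dx}{1+\theta x}=\frac1\theta-\frac{\log(1+\theta)}{\theta^2},
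\]
the function \eqref{U1} satisfies \eqref{U2} at $x=1$. The corresponding condition for $L$ is linear in $C$. The coefficient of $C$ is nonzero, because $xe^{\gamma x^2/2}$ is increasing and $\int_0^1e^{-\mu r}dr<1$. So $C$ is uniquely determined.

The Volterra equations \eqref{U2} and \eqref{L2} extend $U$ and $L$ uniquely to continuous functions on $[0,\infty)$. Their kernels have mass less than $1$. Hence the suprema of $|U|$ and $|L|$ over $[j,j+1]$ decrease geometrically in $j$.

Direct differentiation gives, for $0<x<1$,
\[
\Big(\theta+\frac1x\Big)U'+\frac{1-U}{x^2}=0,\qquad\frac{L'}x+\frac{1-L}{x^2}=\gamma L,
\]
and, for $x>1$,
\[
(1+\theta)U'(x)+U(x-1)-U(x)=0,\qquad L'(x)+L(x-1)-L(x)=\gamma L(x).
\]
Also $U(0)=L(0)=1$. Therefore $U(D_t)$ in case (i), and $e^{-\gamma(t\wedge\tau_b)}L(D_t)$ in case (ii), are bounded martingales. In case (ii), letting $t\to\infty$ gives $L(x)=\E e^{-\gamma\tau_b}$.

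In case (i), we have $D_t=x+\theta t-X_t$ on $\{\tau_b>t\}$, and $\E X_t^2\le t$. Since $U$ vanishes at infinity, $\E\big(U(D_t)\1_{\{\tau_b>t\}}\big)\to0$. Hence $U(x)=\P(\tau_b<\infty)$.\hfill\qed

\begin{thebibliography}{99}

\bibitem{B62} G. Bennett, Probability inequalities for the sum of independent random variables, \emph{J. Amer. Statist. Assoc.} 57 (1962), 33--45.

\bibitem{Be} V. Bentkus, On Hoeffding's inequalities, \emph{Ann. Probab.} 32 (2004), 1650--1673.

\bibitem{De} B. Delyon, Exponential inequalities for sums of weakly dependent variables, \emph{Electron. J. Probab.} 14 (2009), 752--779.

\bibitem{DS} L. E. Dubins and L. J. Savage, \emph{How to Gamble If You Must}, McGraw-Hill, New York, 1965.

\bibitem{DS65} L. E. Dubins and L. J. Savage, A Tchebycheff-like inequality for stochastic processes, \emph{Proc. Nat. Acad. Sci. USA} 53 (1965), 274--275.

\bibitem{DZ} K. Dzhaparidze and J. H. van Zanten, On Bernstein-type inequalities for martingales, \emph{Stochastic Process. Appl.} 93 (2001), 109--117.

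\bibitem{Dz} D. Dzindzalieta, An exact bound for tail probabilities for a class of conditionally symmetric bounded martingales, \emph{Liet. Mat. Rink.} 46 (2006), special issue, 433--438.

\bibitem{Em} M. \'Emery, On the Az\'ema martingales, in \emph{S\'eminaire de Probabilit\'es XXIII}, Lecture Notes in Math. 1372, Springer, 1989, 66--87.

\bibitem{FGL} X. Fan, I. Grama and Q. Liu, Martingale inequalities of type Dzhaparidze and van Zanten, \emph{Statistics} 51 (2017), 1200--1213.

\bibitem{F75} D. A. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{Ha} T. P. Hayes, The truncated coin flips martingale maximizes escape probability, manuscript, 2003.

\bibitem{H20} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, Time-uniform Chernoff bounds via nonnegative supermartingales, \emph{Probab. Surv.} 17 (2020), 257--317.

\bibitem{H21} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, \emph{Ann. Statist.} 49 (2021), 1055--1080.

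\bibitem{KPL} W. M. Koolen, M. F. P\'erez-Ortiz and T. Lardy, A generalisation of Ville's inequality to monotonic lower bounds and thresholds, arXiv:2502.16019, 2025.

\bibitem{RS} H. Robbins and D. Siegmund, Boundary crossing probabilities for the Wiener process and sample sums, \emph{Ann. Math. Statist.} 41 (1970), 1410--1429.

\bibitem{St} J. Storopoli, Sharp tail bounds for adapted sums in terms of their compensators, arXiv:2612.33035, 2026.

\end{thebibliography}

\end{document}
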